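# Minimal heating energy of a road de-icing device with constant flow: Finitely many impulses for generic weather

Claude

*Autonomous unpublished manuscript*

## Abstract

Bernardin, Lemoine and Münch minimize the energy spent by a coolant to keep a road surface above a threshold temperature. Their model is a two dimensional advection-diffusion equation with a Stefan-Boltzmann boundary condition, and they obtain an optimal inlet temperature after adding to the cost an $H^1$ term of weight $\alpha>0$. We show that this term cannot be removed.

We assume a constant flow, a homogeneous top layer which is thin compared with the width of the road, and an initial surface temperature strictly above the threshold. For a set of weather and initial data which is open and dense in the uniform norm, every measure minimizing the energy is the sum of finitely many Dirac masses and of a function not exceeding the highest outlet temperature. Suppose in addition that the weather forces the fluid to be injected above that temperature. Then no integrable control is optimal, a cap $M$ on the inlet temperature costs an excess energy lying between two negative powers of $M$, and the regularized controls blow up at least like a negative power of $\alpha$.

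**Keywords:** Optimal control, State constraint, Impulsive control, Switching function, Genericity, De-icing

# 1 Introduction

## 1.1 Context

A road can be kept free of ice by a warm fluid flowing through a porous layer below its surface. Following the one dimensional study [2], the paper [1] seeks the least energy that such a device requires. Existence and uniqueness of an optimal inlet temperature are proved for a cost regularized by $\frac\alpha2\|q_t\|^2_{L^2}$, $\alpha>0$.

The case $\alpha=0$, which defines the minimal energy, is treated there only numerically, with a smoothed and penalized cost. The computed controls are sparse, and their peak rises from about $36^\circ$C to $80$–$91^\circ$C as the penalty is tightened [1, Tables 1-2]. We show that concentration and blow-up are properties of the continuous problem.

## 1.2 2D diffusion-advection model

Let $\Omega=(0,L)\times(0,h_e)$, where $y$ is the depth. The surface, the inlet and the outlet are
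$$\Sigma_b=[0,L]\times\{0\},\qquad \Sigma_c=\{0\}\times[e_1,e_1+e_2],\qquad \Sigma_d=\{L\}\times[e_1,e_1+e_2].$$
We call *flux* the outward conormal derivative $k\partial_n\theta$. The temperature $\theta=\theta[q]$ solves
$$
\begin{cases}
c\,\partial_t\theta-\operatorname{div}(k\nabla\theta)+v1_{(e_1,e_1+e_2)}(y)\,\partial_x\theta=0,&\Omega\times(0,T),\\
\theta=q(t),&\Sigma_c\times(0,T),\\
k\partial_n\theta=F(t,\theta):=f_1(t)-f_2(t)\theta-\sigma\varepsilon(t)|\theta|^3\theta,&\Sigma_b\times(0,T),\\
\theta=\theta_0,&\Omega\times\{0\},
\end{cases}\tag{1}
$$
with zero flux on the rest of the boundary. We assume throughout that
$$
\begin{cases}
c,k\in L^\infty(\Omega)\text{ have positive lower bounds and equal constants }c_1,k_1\text{ for }y<e_1,\\
v>0\text{ is constant},\quad\sigma>0,\quad\varepsilon\in W^{1,\infty}(0,T),\quad\inf\varepsilon>0,\\
L>4e_1\sqrt D,\quad\text{where }D:=(c_1/k_1)\operatorname{ess\,sup}(k/c).
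\end{cases}\tag{2}
$$
The flow is also taken constant in [1, Section 3.3]. For the road of [1, (45)], $D=1$, $L=4$ and $e_1=0.06$.

The threshold $\underline\theta>0$ is fixed. We denote by $\mathcal D$ the set of data $d=(\theta_0,f_1,f_2)$ made of nonnegative continuous functions on $\overline\Omega$ and $[0,T]$, with $\min_{\Sigma_b}\theta_0>\underline\theta$. It is endowed with the uniform norm.

## 1.3 The optimal control problem

Up to a constant factor, the heating energy of [1] is
$$E(q)=\int_0^T\!\!\int_{\Sigma_d}(q(t)-\theta[q])^+\,dy\,dt .$$
Given $q_0>0$, we set
$$\mathcal C=\{q\in H^1(0,T):\ q(0)=q_0,\ q\ge0,\ \theta[q]\ge\underline\theta\text{ on }\Sigma_b\times[0,T]\},\qquad E_*=\inf_{\mathcal C}E .$$
The regularized cost is $J_\alpha(q)=\frac12E(q)^2+\frac\alpha2\|q_t\|_{L^2}^2$. We write $\theta_{\rm out}[q](t)=\max_{\Sigma_d}\theta[q](\cdot,t)$ for the highest outlet temperature.

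In Section 2, we extend (1) to controls which are measures. We also show that a large constant inlet temperature $N$ gives, at positive times, a surface temperature of order $N^{1/4}$ (see Proposition 1). Under (2), this answers the question left open in [1, Remark 1]. Section 3 bounds $E(q)-E_*$ from below in terms of a switching function.

Section 4 contains the main results. For an open dense set of data in $\mathcal D$, there are a finite set $Z$ and an integer $m$ such that
$$E(q)\ge E_*+C^{-1}\int_0^T\operatorname{dist}(t,Z)^m\,\big(q-\theta_{\rm out}[q]\big)^+dt\qquad\forall q\in\mathcal C$$
(see Theorem 5). For such data and cold enough weather, nonexistence and blow-up follow (see Theorem 6). Section 5 concludes.

The closest results that we know concern minimal time problems with nonnegative controls. Measure controls for the heat equation appear in [3]. Minimal time controls are finite sums of Dirac masses for the finite dimensional systems of [4], and countable sums for one dimensional heat equations [5]. These problems are linear and autonomous, and their adjoint states are analytic in time. For a parabolic tracking problem, [6] shows that the optimal measure is carried by a level set of the norm of the adjoint state.

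Here the adjoint equation has a coefficient depending on the weather and on the unknown state, and the state constraint produces a measure source (see [7]). Analyticity in time is therefore unavailable. To our knowledge, generic finiteness of the number of impulses has not been proved in such a setting.

Our proof borrows three ideas: the sideways power series for the heat equation, used in control in [8]; Hardy's way of isolating one frequency of a lacunary series [9]; and the extremum principle for fractional derivatives (see [10]).

# 2 Analysis of the boundary value problem (1)

Dividing by $k_1$ and rescaling time, we assume in the proofs that $c_1=k_1=1$. We set $\Gamma=\Sigma_b\cup\Sigma_d$ and $\Gamma_T=\Gamma\times[0,T]$.

We need the larger class $\mathcal D_\infty$, in which $f_1,f_2\ge0$ are only bounded and measurable. We write $d_n\rightharpoonup d$ if the initial data converge uniformly and the functions $f_i$ converge weakly* in $L^\infty(0,T)$.

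Solutions are weak solutions. We use the comparison principle, obtained as in [1, Theorem 2]. We also use the local bounds, Hölder estimates and Harnack inequalities of De Giorgi, Nash and Moser [11, Chapter 8], [12, Chapter VI], whose proofs allow a time-independent weight $c$. In particular, uniformly bounded solutions with uniformly bounded flux on $\Sigma_b$, and with initial data in a compact subset of $C(\overline\Omega)$, are equicontinuous on $\Gamma_T$.

More is true in the top layer. Let $u$ be a bounded solution of the heat equation for $y<e_1/2$, $t>t_1$, with zero lateral flux and bounded flux $\Phi$ on $\Sigma_b$. After even $2L$-periodic extension in $x$,
$$u(\cdot,0,t)=\int_{t_1}^t\kappa(t-s)\,e^{(t-s)\partial_x^2}\Phi(s)\,ds+u_1(t),\qquad\kappa(s):=(\pi s)^{-1/2}1_{s>0}.\tag{3}$$
The integral is the trace of the half-plane solution with flux $\Phi$, so that $u_1$ is the trace of a bounded solution with zero flux. By reflection, $u_1$ is smooth for $t>t_1$, with bounds depending only on $\|u\|_\infty$, $\|\Phi\|_\infty$ and $t-t_1$. In particular, the trace of $u$ is locally $C^{4/5}$ in $x$ and $C^{2/5}$ in $t$.

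## 2.1 The transfer function

Let $S=\{\lambda\in\mathbb C:|\lambda|\ge R,\ |\arg\lambda|\le2\pi/3\}$, with $R\ge1$ large. On $S$ we have $\operatorname{Re}\sqrt\lambda\ge|\lambda|^{1/2}/2$. Let $g_\lambda$ solve
$$\lambda c\,g-\operatorname{div}(k\nabla g)+v1_{(e_1,e_1+e_2)}\partial_xg=0,\qquad g=1\text{ on }\Sigma_c,$$
with zero flux elsewhere. We set $\gamma(\lambda)=\int_0^Lg_\lambda(x,e_1)\,dx$ and $b=1/(4\sqrt D)$, so that $bL>e_1$.

**Lemma 1.** *For $R$ large, $g_\lambda$ is well defined and holomorphic in $\lambda\in S$, and the following properties hold.*

*(i) $|g_\lambda(z)|\le Ce^{-b|\lambda|^{1/2}\operatorname{dist}(z,\Sigma_c)}$ on $\overline\Omega$. In particular $|\gamma(\lambda)|\le C|\lambda|^{-1/2}$.*

*(ii) $|g_\lambda|\le Ce^{-e_1\operatorname{Re}\sqrt\lambda}$ on $\Gamma$.*

*(iii) For every $r\in C^{4/5}([0,L])$,*
$$\Big|\cosh(e_1\sqrt\lambda)\int_0^Lg_\lambda(x,0)r(x)\,dx-\gamma(\lambda)r(0)\Big|\le C|\lambda|^{-9/16}\|r\|_{C^{4/5}}.$$

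*(iv) There are reals $\omega_n$ with $\omega_1\ge2R$, $\omega_{n+1}\ge\omega_n^2$ and $|\gamma(i\omega_n)|\ge C^{-1}\omega_n^{-1/2}$.*

*Proof.* **Proof of (i).** Let $a_\lambda$ be the sesquilinear form of the problem. For $U\in H^1(\Omega)$ vanishing on $\Sigma_c$, put $X^2=\int k|\nabla U|^2$ and $Y^2=|\lambda|\int c|U|^2$. Let $\varphi$ be real with $|\nabla\varphi|\le|\lambda|^{1/2}/(3\sqrt D)$. Since $|X^2+e^{i\arg\lambda}Y^2|\ge\frac12(X^2+Y^2)$, we get for $R$ large
$$|a_\lambda(e^\varphi U,e^{-\varphi}U)|\ge\Big(\frac12-C|\lambda|^{-1/2}\Big)(X^2+Y^2)-\frac19Y^2-\frac23XY\ge\frac{X^2+Y^2}{20}.$$
The choice $\varphi=0$ gives existence, uniqueness and holomorphy.

Now take $\varphi=|\lambda|^{1/2}|\cdot-z|/(3\sqrt D)$ and $\zeta=(1-|\lambda|^{1/2}\operatorname{dist}(\cdot,\Sigma_c))^+$, and write $g_\lambda=\zeta+e^\varphi U$. The left-hand side above equals
$$|a_\lambda(\zeta,e^{-\varphi}U)|\le C|\lambda|^{1/2}\|e^{-\varphi}\|_{L^2(\operatorname{supp}\zeta)}(X+Y).$$
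Hence
$$\|e^{-\varphi}g_\lambda\|_{L^2(\Omega)}\le C\|e^{-\varphi}\|_{L^2(\operatorname{supp}\zeta)}\le C|\lambda|^{-1/2}e^{-b|\lambda|^{1/2}\operatorname{dist}(z,\Sigma_c)}.$$
We apply the local bound to the real and imaginary parts of $g_\lambda$, on the ball of centre $z$ and radius $|\lambda|^{-1/2}$, with $\lambda cg_\lambda$ as an $L^2$ source. This gives (i).

**Proof of (ii) and (iii).** Let $\xi_j=j\pi/L$ and $\gamma_j=\int_0^Lg_\lambda(x,e_1)\cos(\xi_jx)\,dx$. By (i), $|\gamma_j|\le C|\lambda|^{-1/2}$ and $|\gamma_j-\gamma|\le Cj^2|\lambda|^{-3/2}$. Separation of variables in the top layer gives
$$\int_0^Lg_\lambda(x,0)\cos(\xi_jx)\,dx=\frac{\gamma_jB_j}{\cosh(e_1\sqrt\lambda)},\qquad B_j:=\frac{\cosh(e_1\sqrt\lambda)}{\cosh\big(e_1\sqrt{\lambda+\xi_j^2}\big)}.$$
Since $\operatorname{Re}\sqrt{\lambda+\xi^2}$ increases with $\xi^2$, we have $|B_j|\le C$. Moreover $|B_j|\le Ce^{-e_1\xi_j/2}$ when $\xi_j\ge4|\lambda|^{1/2}$. Thus $\sum_j|\gamma_jB_j|\le C$, which gives (ii) on $\Sigma_b$. On $\Sigma_d$, (ii) follows from (i).

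Differentiation with respect to $\xi^2$ gives $|B_j-1|\le Cj^2|\lambda|^{-1/2}$. Therefore
$$|\gamma_jB_j-\gamma|\le C|\lambda|^{-1/2}\min(1,j^2|\lambda|^{-1/2}).$$
As $C^{4/5}\subset H^{3/4}$, the cosine coefficients of $r$ satisfy $\sum j^{3/2}|r_j|^2\le C\|r\|^2_{C^{4/5}}$. Then (iii) follows from the Cauchy-Schwarz inequality and from $\sum_{j\ge1}j^{-3/2}\min(1,j^4/|\lambda|)\le C|\lambda|^{-1/8}$.

**Proof of (iv).** Let $\lambda$ be real, so that $g_\lambda\ge0$. The Hölder estimate holds at the endpoint $(0,e_1)$ of $\Sigma_c$: halving the polar angle, which is a bi-Lipschitz map, and reflecting across the Neumann side lead to a flat Dirichlet boundary. At scale $\lambda^{-1/2}$, this estimate gives $g_\lambda(x,e_1)\ge1/2$ for $x\le C^{-1}\lambda^{-1/2}$. Hence $\sqrt\lambda\,\gamma(\lambda)\ge C^{-1}$ for real $\lambda\ge R$.

By Montel's theorem, a bounded holomorphic function in a sector which tends to $0$ along one interior ray does so along all interior rays. So $\sqrt\lambda\,\gamma(\lambda)$ does not tend to $0$ along $i\mathbb R_+$. $\square$

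We orient $\partial S$ upwards and set, for $z\notin\Sigma_c$,
$$G(z,t)=\frac1{2\pi i}\int_{\partial S}e^{\lambda t}g_\lambda(z)\,d\lambda\quad(t\ge0),\qquad G(z,t)=0\quad(t<0).$$
By (i) and Cauchy's theorem, all time derivatives of $G$ vanish at $t=0$. Thus $G\in C^\infty(\mathbb R;C(\Gamma))$. By Laplace inversion, for $q\in H^1(0,T)$ the time convolution $G*q$ solves (1) with $F=0$ and $\theta_0=0$. In particular $G\ge0$.

## 2.2 Measures as controls

Let $\mathcal M$ be the set of finite nonnegative measures on $[0,T]$. For $q\in\mathcal M$ we define $\theta[q]=G*q+w$. Here $w$ solves the first equation of (1) with $w(0)=\theta_0$, $w=0$ on $\Sigma_c$, flux $F(t,G*q+w)$ on $\Sigma_b$, and zero flux elsewhere.

Let $M_0\ge\max\theta_0$ satisfy $F(\cdot,M_0)\le0$. The constants $-\|G*q\|_{C(\Gamma_T)}$ and $M_0$ are a subsolution and a supersolution, and $F$ is nonincreasing in $\theta$. So $w$ exists, is unique and lies between these constants. For $q\in H^1(0,T)$ we recover the solution of (1).

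For $0\le a\in L^\infty(\Sigma_b\times(0,T))$ and $\zeta\in C(\Gamma_T)$, we set $\mathcal R_a\zeta=\zeta+w|_{\Gamma_T}$, where $w$ now has zero initial value and flux $-a(\zeta+w)$ on $\Sigma_b$. Comparison with constants gives $\|\mathcal R_a\|\le2$ on $C(\Gamma_T)$.

**Lemma 2.** *Let $d\in\mathcal D_\infty$.*

*(i) If $d_n\rightharpoonup d$ and $q_n\to q$ weakly\*, the states converge uniformly on $\Gamma_T$. If $a_n\to a$ weakly\*, then $\mathcal R_{a_n}\zeta\to\mathcal R_a\zeta$ uniformly for each $\zeta$.*

*(ii) The state $\theta[q]$ is nonnegative, nondecreasing in $q$ and concave in $q$. For every $t$,*
$$\|\theta[q']-\theta[q]\|_{C(\Gamma\times[0,t])}\le2\|G*(q'-q)\|_{C(\Gamma\times[0,t])}\le C|q'-q|([0,t]).\tag{4}$$

*(iii) In $C(\Gamma_T)$, the derivative of $s\mapsto\theta[q+s(q'-q)]$ at $0^+$ is $\mathcal R_a(G*(q'-q))$, where $a=f_2+4\sigma\varepsilon\theta[q]^3$.*

*Proof.* In (i), the functions $w_n$ are bounded in $L^\infty$ and in $L^2(0,T;H^1(\Omega))$, and are equicontinuous on $\Gamma_T$. Also $G*q_n\to G*q$ uniformly on $\Gamma_T$. We pass to the limit in the weak formulation and conclude by uniqueness.

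The first three properties in (ii) follow from comparison for smooth controls, as in [1, Theorem 2 and Lemma 3]. They extend to measures by this limit.

Finally, $\theta[q']-\theta[q]=\mathcal R_{\bar a}(G*(q'-q))$, where $\bar a\ge0$ is the difference quotient of $-F$ between the two states. This gives (4) and, together with (i), assertion (iii). $\square$

## 2.3 Large inlet temperatures

**Proposition 1.** *Let $0<t_*<T$. For every large enough constant control $N$,*
$$C^{-1}N^{1/4}\le\theta[N]\le CN^{1/4}\quad\text{on }\Sigma_b\times[t_*,T],$$
*uniformly for data in bounded subsets of $\mathcal D_\infty$.*

*Proof.* For $N\ge M_0$ we have $\theta[N]\le N$. The function $CN^{1/4}+Ny/e_1$ is then a supersolution in the top layer, which gives the upper bound.

Let $u$ solve the first equation of (1) with $u(0)=0$, $u=1$ on $\Sigma_c$, $u=0$ on $\Sigma_b$, and zero flux elsewhere. Then $\theta[N]\ge Nu$. By Harnack's inequality, $u\ge u_0$ for some constant $u_0>0$ when $y=e_1/2$ and $t\ge t_*/3$.

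Let $\varphi$ and $\zeta$ solve the one dimensional heat equation on $(0,e_1/2)\times(t_*/3,T)$ with zero initial values and the following boundary values:

- $\varphi(0,t)=0$ and $\varphi(e_1/2,t)=u_0$;
- $\zeta(e_1/2,t)=0$, while $\zeta(0,t)\in[0,1]$ is smooth, equal to $0$ for $t\le2t_*/3$ and to $1$ for $t\ge t_*$.

For $t\le2t_*/3$, the flux of $N\varphi+n\zeta$ at $y=0$ is at most $0\le F(t,0)$. For later times it is at most $-C^{-1}N+Cn$ by Hopf's lemma, whereas $F(t,n\zeta)\ge-C(n+n^4)$. So $N\varphi+n\zeta$ is a subsolution when $n$ is a small multiple of $N^{1/4}$. $\square$

By equicontinuity and monotonicity in $q$, the surface stays above the threshold for a short time, whatever the control. With Proposition 1, we obtain $s_0,t_*,N>0$ such that
$$\theta[q]\ge\underline\theta+s_0\ \text{ on }\Sigma_b\times[0,t_*]\quad\forall q\in\mathcal M,\qquad\theta[N]\ge\underline\theta+s_0\ \text{ on }\Sigma_b\times[0,T].\tag{5}$$
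These constants are uniform when $f_1,f_2$ stay bounded and $\theta_0$ stays in a compact set of admissible initial data.

# 3 Analysis of the optimal control problem without regularization

## 3.1 Relaxation

Let $\overline{\mathcal C}=\{q\in\mathcal M:\theta[q]\ge\underline\theta\text{ on }\Sigma_b\times[0,T]\}$. For a measure with Lebesgue decomposition $q=q_a\,dt+q_s$, we set
$$E(q)=\int_0^T\!\!\int_{\Sigma_d}(q_a-\theta[q])^++e_2\,q_s([0,T]),\qquad q^\sharp=(q_a-\theta_{\rm out}[q])^+dt+q_s .$$
Thus $q^\sharp$ is the part of the control lying above the highest outlet temperature.

The quantity $E(q)$ is the mass of the positive part of $dy\otimes q-\theta[q]\,dy\,dt$. By Lemma 2, it is convex in $q$ and sequentially lower semicontinuous in $(d,q)$. From (4) we get
$$q([0,t])\le q^\sharp([0,T])+C\int_0^t\big(1+q([0,s])\big)\,ds.$$
Gronwall's lemma and the definition of $E$ then give
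$$q([0,T])\le C\big(1+q^\sharp([0,T])\big),\qquad e_2\,q^\sharp([0,T])\le E(q).\tag{6}$$

**Proposition 2.** *Let $d\in\mathcal D_\infty$. Then $E$ attains its minimum on $\overline{\mathcal C}$, and this minimum is $E_*$. For $\alpha>0$, $J_\alpha$ has a unique minimizer $q_\alpha$ in $\mathcal C$. There is $\beta>0$ such that $E(q_\alpha)\le E_*+C\alpha^\beta$ for small $\alpha$.*

*Proof.* A minimizer $q_*\in\overline{\mathcal C}$ exists by (5), (6) and lower semicontinuity. Put $\theta=\theta[q_*]$.

Denote by a superscript $\delta$ the convolution in time with an even mollifier of width $\delta$, folded back into $[0,T]$ by reflection at $0$ and $T$. This operation preserves positivity, mass and constants. As $G$ is Lipschitz in time, (4) gives $\|\theta[q_*^\delta]-\theta\|_{C(\Gamma_T)}\le C\delta$. By Jensen's inequality,
$$E(q_*^\delta)\le E(q_*)+C\delta+\|\theta^\delta-\theta\|_{L^1(\Sigma_d\times(0,T))}\le E(q_*)+C\delta^{\beta_0}$$
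for some $\beta_0\in(0,1)$. The last step uses the Hölder estimate $|\theta(t+s)-\theta(t)|\le C(s/t)^{\beta_0}$ on $\Sigma_d$.

Consider $(1-A\delta)q_*^\delta+A\delta N$, and replace it on $[0,\delta^2]$ by the affine function which starts from $q_0$ and keeps it continuous. This changes it by $O(\delta)$ in $L^1$. By concavity, (4) and (5), the resulting function $q$ lies in $\mathcal C$ for $A$ large and $\delta$ small. It satisfies
$$E(q)\le E(q_*)+C\delta^{\beta_0},\qquad\|q_t\|_{L^2}^2\le C\delta^{-4}.$$
Hence $E(q_*)=E_*$.

The set $\mathcal C$ is nonempty, closed and convex, so $q_\alpha$ exists and is unique by the argument of [1, Theorem 4]. The last assertion follows from $J_\alpha(q_\alpha)\le J_\alpha(q)$ with $\delta=\alpha^{1/5}$. $\square$

## 3.2 The switching function

Let $\chi:\Sigma_d\times(0,T)\to[0,1]$ be measurable, and let $\mu$ be a finite nonnegative measure on $\Sigma_b\times[0,T]$. We call $(q_*,\chi,\mu)$ an *optimal triple* if $q_*\in\overline{\mathcal C}$ and
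$$\mathcal L(q):=\int_0^T\!\!\int_{\Sigma_d}\chi\,(q-\theta[q])-\int(\theta[q]-\underline\theta)\,d\mu\ \ge\ E(q_*)\qquad\forall\,0\le q\in L^\infty(0,T).\tag{7}$$
To such a triple we associate $a=f_2+4\sigma\varepsilon\theta[q_*]^3$ and
$$\ell(t)=\int_{\Sigma_d}\chi\,dy,\qquad\nu=\mathcal R_a^*(\mu+\chi\,dy\,dt),\qquad\psi(t)=\int_{\Gamma_T}G(z,s-t)\,d\nu(z,s).$$
Here $\nu$ is a finite signed measure on $\Gamma_T$. The function $\psi$ is $C^\infty$, and $\psi(T)=0$.

**Proposition 3.** *Optimal triples exist. For each of them, $E(q_*)=E_*$, the measure $\mu$ is carried by $\{\theta[q_*]=\underline\theta\}$, $\psi\le\ell\le e_2$ a.e., and*
$$E(q)\ge E_*+\int_{[0,T]}(e_2-\psi)\,dq^\sharp\qquad\forall q\in\overline{\mathcal C}.\tag{8}$$

*Proof.* **Existence.** The relaxed problem is convex and strictly feasible by (5). The Lagrange multiplier theorem [13, Section 8.3] gives $\mu\ge0$ such that $E(q)-\int(\theta[q]-\underline\theta)\,d\mu\ge E_*$ on $\mathcal M$. For bounded $q$, the left-hand side is $\max_\chi\mathcal L$.

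Now $\mathcal L$ is convex and continuous in $q$. It is affine and weakly* continuous in $\chi$, which ranges in a weakly* compact convex set. The minimax theorem [14] gives one $\chi$ satisfying (7), with $q_*$ any minimizer.

**Properties.** Consider any optimal triple. Put $\Psi(q)=\iint\chi\theta[q]+\int(\theta[q]-\underline\theta)\,d\mu$, and extend $\mathcal L$ to $\mathcal M$ by
$$\mathcal L(q)=\int\ell q_a\,dt+e_2q_s([0,T])-\Psi(q).$$
Since $\ell\le e_2$, inequality (7) persists on $\mathcal M$, by truncation of $q_a$ and mollification of $q_s$. Moreover, for $q\in\overline{\mathcal C}$,
$$E(q)-\mathcal L(q)\ge\int(e_2-\ell)(q_a-\theta_{\rm out}[q])^+dt+\int(\theta[q]-\underline\theta)\,d\mu\ge0.\tag{9}$$
It follows that $\mathcal L(q_*)=E(q_*)=E_*$, that $\mu$ is carried by the contact set, and that $q_*$ minimizes $\mathcal L$ on $\mathcal M$.

By Lemma 2 (iii), the derivative of $\Psi$ at $q_*$ is integration against $\psi$. Adding nonnegative functions to $q_*$ gives $\psi\le\ell$ a.e. Multiplying $q_*$ by constants gives $\mathcal L(q_*)+\Psi(q_*)=\int\psi\,dq_*$. The concavity of $\Psi$ now yields
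$$\mathcal L(q)\ge E_*+\int(\ell-\psi)q_a\,dt+\int(e_2-\psi)\,dq_s .$$
We add (9) and use $q_a\ge(q_a-\theta_{\rm out}[q])^+$ to obtain (8). $\square$

We say that $d\in\mathcal D_\infty$ is *regular* if, for every optimal triple, $e_2-\psi$ has no zero of infinite order in $[0,T]$.

**Lemma 3.** *If $d_n\rightharpoonup d$ and $d$ is regular, then $d_n$ is regular for $n$ large.*

*Proof.* Otherwise, along a subsequence, there are optimal triples $(q_n,\chi_n,\mu_n)$ and zeros $t_n$ of infinite order of $e_2-\psi_n$. The measures $q_n$ are bounded by (5) and (6). The measures $\mu_n$ are bounded by (5) and by (7) with $q=N$. We extract weak* limits $(q_*,\chi,\mu)$ and a limit $t_0$ of $t_n$.

By Lemma 2 (i) and the lower semicontinuity of $E$, the limit is an optimal triple for $d$. The same lemma gives $a_n\to a$ weakly*, and then $\nu_n\to\nu$ weakly*. Hence $\psi_n^{(j)}(t_n)\to\psi^{(j)}(t_0)$ for every $j$, which contradicts the regularity of $d$. $\square$

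# 4 Optimal controls for generic weather

We construct regular data by two small perturbations. A sawtooth added to $f_1$ confines $\mu$ to finitely many times. A lacunary series added to $f_2$ then excludes zeros of infinite order.

## 4.1 Contact times

Let $h(t)=F(t,\underline\theta)$. The next lemma shows that the surface cannot touch the threshold while the weather is cooling fast.

**Lemma 4.** *Fix $\theta_0$ and $B>0$. There is $\Lambda>0$ with the following property. Let $\|f_1\|_\infty,\|f_2\|_\infty\le B$, and let $q$ minimize $E$ on $\overline{\mathcal C}$. If $h$ is Lipschitz with $h'\le-\Lambda$ on an open interval $I\subset(0,T)$, then $\theta[q]>\underline\theta$ on $\Sigma_b\times I$.*

*Proof.* The constants below depend on the data only through $\theta_0$ and $B$. By (5) and (6), the mass of $q$ is bounded. So $\theta=\theta[q]$ is bounded for $y\le e_1/2$.

**Tangential regularity.** Let $\Phi=F(t,\theta)$ on $\Sigma_b$. It is a polynomial in $\theta$ whose coefficients are bounded and independent of $x$. The operator $e^{s\partial_x^2}$ gains half a derivative in Hölder spaces at the cost $Cs^{-1/4}$, and $s^{-1/4}\kappa(s)$ is integrable near $0$. Finitely many applications of (3), with increasing initial times, therefore bound $\Phi$ in $L^\infty(t_*/2,T;C^4)$.

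**Reduction to one variable.** Suppose that $\theta(x_0,0,t_0)=\underline\theta$ with $t_0\in I$. By (5), $t_0>t_*$. We take $t_1=t_*/2$ in (3) and start all convolutions at $t_1$. Set
$$U(t)=\theta(x_0,0,t)-\underline\theta\ge0,\qquad\varphi(t)=\Phi(x_0,t),\qquad V=\kappa*U.$$
We have $h-CU\le\varphi\le h$. Thus $\varphi$ is continuous at $t_0$, with $\varphi(t_0)=h(t_0)$.

By (3) and the bound on $\Phi$, the function $U-\kappa*\varphi$ is Lipschitz near $t_0$. The increment of $\kappa*(\varphi-\varphi(t_0))$ between $t_0$ and $t$ is $o(|t-t_0|^{1/2})$, by scaling and dominated convergence. Hence
$$U(t)=o(|t-t_0|^{1/2}).\tag{10}$$

The convolution of $\kappa$ with the kernel in (3) is
$$Q(t)=\frac1\pi\int_0^1\frac{e^{ts\partial_x^2}}{\sqrt{s(1-s)}}\,ds.$$
Here $Q(0)$ is the identity, and $Q'$, $Q''$ are bounded from $C^4$ to $C^0$. Consequently $V'-\varphi$ is Lipschitz on $[t_*,T]$, with a constant $\Lambda_0$ depending only on $\theta_0$ and $B$.

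We choose $\Lambda=\Lambda_0+1$. Then $V$ is differentiable at $t_0$. Since $\varphi\le h$ with equality at $t_0$, we have for small $\tau>0$
$$V(t_0+\tau)-V(t_0)\le\tau V'(t_0)-\tau^2/2.\tag{11}$$

**Use of the sign of $U$.** The convexity of $\kappa$ on $(0,\infty)$ and (10) give
$$V(t_0)-V(t_0-\tau)\le o(\tau)+\tau\int_{t_1}^{t_0-\tau}\kappa'(t_0-s)U(s)\,ds .$$
By monotone convergence, $V'(t_0)\le\int_{t_1}^{t_0}\kappa'(t_0-s)U(s)\,ds$. Using convexity again,
$$V(t_0+\tau)-V(t_0)\ge\int_{t_1}^{t_0}\big(\kappa(t_0+\tau-s)-\kappa(t_0-s)\big)U(s)\,ds\ge\tau V'(t_0).$$
This contradicts (11). $\square$

## 4.2 Zeros of infinite order

With the frequencies of Lemma 1 (iv), we define
$$\rho(t)=\sum_{n\ge1}2^{-n-1}(1+\cos\omega_nt)\in[0,1].$$

**Proposition 4.** *Let $d\in\mathcal D_\infty$ be such that $f_2-\delta\rho$ is Lipschitz for some $\delta>0$. Consider an optimal triple whose measure $\mu$ is carried by finitely many times. Then $e_2-\psi$ has no zero of infinite order in $[0,T]$.*

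*Proof.* Let $t_0$ be such a zero. Since $\psi(T)=0$, we have $t_0<T$. Choose $\tau>0$ such that $t_0+3\tau<T$ and $\mu$ does not charge the times in $(t_0,t_0+3\tau]$.

**The measure $\nu$ just after $t_0$.** If $\mu$ is replaced by a bounded nonnegative density, integration by parts gives
$$\mathcal R_a^*(\mu+\chi)=\mu+\chi-a\,p\,1_{\Sigma_b}.$$
Here $p\ge0$ solves the adjoint problem
$$-c\,\partial_tp-\operatorname{div}\big(k\nabla p+v1_{(e_1,e_1+e_2)}\,p\,(1,0)\big)=0,\qquad p(T)=0,\qquad p=0\text{ on }\Sigma_c,$$
with conormal data $\mu-ap$ on $\Sigma_b$, $\chi$ on $\Sigma_d$ and $0$ elsewhere. Testing against the bounded solution of the direct linear problem with source $1$ bounds $\|p\|_{L^1}$ in terms of the mass of $\mu+\chi$.

We approximate the actual $\mu$ weakly* by such densities vanishing on $(t_0,t_0+3\tau)$. A mass at $t_0$ is spread to earlier times; by (5) there is none if $t_0=0$. The local estimates allow us to pass to the limit. We obtain a bounded solution $p\ge0$ on $(t_0,t_0+2\tau)$ such that
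$$\nu=-a\,p\,dx\,dt\quad\text{on }\Sigma_b\times(t_0,t_0+\tau).$$
By (3) with time reversed, $p$ is $C^{4/5}$ in $x$ and $C^{2/5}$ in $t$ on $\Sigma_b\times[t_0,t_0+\tau]$.

We claim that $p_0:=p(0,0,t_0)>0$. Near $t_0$ we have $\ell\ge\psi>0$, so that neither $\chi$ nor $p$ vanishes identically on $(t_0,t_0+\tau)$. Harnack's inequality gives $p>0$ in $\Omega$ for $t>t_0$ close to $t_0$. The function $P=e^{-\|a\|_\infty y}p$ satisfies $\partial_yP\le0$ at $y=0$. Its even extension across $y=0$ and $x=0$ is therefore, near the origin, a nonnegative supersolution of a backward equation with bounded coefficients. The weak Harnack inequality proves the claim.

Put $r(x,s)=(ap)(x,0,t_0+s)$. For $0\le s\le\tau$ and some constant $r_0$, we have
$$\|r(\cdot,s)\|_{C^{4/5}}\le C,\qquad r(0,s)=\delta p_0\,\rho(t_0+s)+r_0+O(s^{1/4}).\tag{12}$$
For $t_0>0$ this follows from (3) applied to $\theta[q_*]$. For $t_0=0$, where $\theta_0$ is only continuous, we treat the term $4\sigma\varepsilon\theta^3p$ separately at the end of the proof.

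**Consequence of flatness.** For $z\in\Gamma$ and $s\ge0$, let
$$W_y(z,s)=\frac1{2\pi i}\int_{\partial S}e^{\lambda s}\lambda\cosh(y\sqrt\lambda)\,g_\lambda(z)\,d\lambda,\qquad H(y)=\int_{\Gamma\times[t_0,T]}W_y(z,t-t_0)\,d\nu(z,t).$$
By Lemma 1 (ii), $H$ is holomorphic in $\{|\operatorname{Re}y|+2|\operatorname{Im}y|<e_1\}$. It is even, and
$$H^{(2j)}(0)=(-1)^{j+1}\psi^{(j+1)}(t_0)=0\qquad\forall j\ge0.$$
Hence $H\equiv0$.

We take $y=e_1-\eta$ with $\eta\to0^+$. By Cauchy's theorem, $W_y(z,0)=0$. By Lemma 1 (ii), $W_y$ is bounded uniformly in $\eta$ for $s\ge\tau$. By Lemma 1 (i) and $bL>e_1$, it is also uniformly bounded on $\Sigma_d$. Thus $H(y)=0$ gives
$$\int_0^\tau\!\!\int_0^LW_{e_1-\eta}((x,0),s)\,r(x,s)\,dx\,ds=O(1).\tag{13}$$

**Localization above the inlet.** Set
$$K_\eta(\lambda)=\lambda\,\frac{\cosh((e_1-\eta)\sqrt\lambda)}{\cosh(e_1\sqrt\lambda)},\qquad w_\eta(s)=\frac1{2\pi i}\int_{\partial S}e^{\lambda s}K_\eta(\lambda)\gamma(\lambda)\,d\lambda .$$
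The function $w_\eta$ is real, and $|K_\eta(\lambda)|\le C|\lambda|e^{-\eta|\lambda|^{1/2}/2}$ on $S$. For $\beta\ge0$ and $s\in[0,T]$,
$$\int_{\partial S}|e^{\lambda s}|\,|\lambda|^\beta e^{-\eta|\lambda|^{1/2}/2}\,|d\lambda|\le C(s+\eta^2)^{-1-\beta}.\tag{14}$$
Lemma 1 (iii) and (14) with $\beta=7/16$ turn (13) into
$$\int_0^\tau w_\eta(s)\,r(0,s)\,ds=O(\eta^{-7/8}).\tag{15}$$
With $\beta=1/2$, (14) gives $\int_0^\tau|w_\eta(s)|s^{1/4}ds=O(\eta^{-1/2})$.

For $\omega=0$ or $\omega\ge2R$,
$$\int_0^\tau w_\eta(s)e^{-i\omega s}ds=\frac1{2\pi i}\int_{\partial S}\frac{e^{(\lambda-i\omega)\tau}-1}{\lambda-i\omega}K_\eta(\lambda)\gamma(\lambda)\,d\lambda .$$
The exponential term contributes $O(1)$, uniformly in $\eta$ and $\omega$. By the residue theorem in $S$, the other term equals $0$ if $\omega=0$, and $K_\eta(i\omega)\gamma(i\omega)$ otherwise. Since $\delta p_0>0$, (12) and (15) yield
$$\sum_{j\ge1}2^{-j}\operatorname{Re}\big(e^{-i\omega_jt_0}K_\eta(i\omega_j)\gamma(i\omega_j)\big)=O(\eta^{-7/8}).\tag{16}$$

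**Isolation of one frequency.** Take $\eta=\vartheta\omega_n^{-1/2}$ with $\vartheta\in[1,10]$. As $n\to\infty$,
$$K_\eta(i\omega_n)=i\omega_ne^{-\vartheta(1+i)/\sqrt2}(1+o(1)).$$
Since $9/\sqrt2>2\pi$, we can choose $\vartheta$ so that $ie^{-i\omega_nt_0}\gamma(i\omega_n)e^{-i\vartheta/\sqrt2}$ is a positive real. The terms of (16) are then estimated as follows.

- The term $j=n$ is at least $C^{-1}2^{-n}\omega_n^{1/2}$, by Lemma 1 (iv).
- The terms $j<n$ contribute $O(\omega_{n-1}^{1/2})=O(\omega_n^{1/4})$.
- The terms $j>n$ contribute $O(1)$, since $\eta\omega_j^{1/2}\ge\omega_j^{1/4}$.

Hence $2^{-n}\omega_n^{1/2}\le C\omega_n^{7/16}$. This is impossible for large $n$, because $\omega_n\ge2^{2^{n-1}}$.

**The case $t_0=0$.** We show directly that a zero of infinite order at $0$ is impossible. Identity (13) and the properties of $p$ were obtained without (12), and they remain valid. By Lemma 5 below, it suffices to find frequencies $\omega_n$ adapted to $\theta_0$; we therefore make the following choice once $\theta_0$ and a bound $B$ on $f_1,f_2$ are fixed. Let $\varpi$ be the function given by that lemma. Passing to a subsequence in Lemma 1 (iv) before defining $\rho$, we require
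$$\sup_{\eta\le10\,\omega_n^{-1/2}}\varpi(\eta)\le4^{-n}.\tag{17}$$
The proposition is understood with this choice of $\rho$, which thus depends on $\theta_0$ and $B$.

The part $f_2p$ of $r$ satisfies (12). By Lemma 5, the part $4\sigma\varepsilon\theta^3p$ contributes at most $C\eta^{-1}\varpi(\eta)+C\eta^{-7/8}$ to (13). The right-hand side of (16) thus increases by at most $C4^{-n}\omega_n^{1/2}$, and the contradiction persists. $\square$

**Lemma 5.** *Fix $\theta_0$ and $B$. There is a function $\varpi$, with $\varpi(\eta)\to0$ as $\eta\to0$, having the following property. Let $\|f_i\|_\infty\le B$, let $q$ minimize $E$ on $\overline{\mathcal C}$, and let $p$ be $C^{4/5}$ in $x$ and $C^{2/5}$ in $t$ on $\Sigma_b\times[0,\tau]$. Then, for small $\eta$,*
$$\Big|\int_0^\tau\!\!\int_0^LW_{e_1-\eta}\;\varepsilon\,\theta[q]^3p\,dx\,ds\Big|\le C_{p,\tau}\big(\eta^{-1}\varpi(\eta)+\eta^{-7/8}\big).$$

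*Proof.* We first prove that
$$|\cosh(e_1\sqrt\lambda)|\,\|g_\lambda(\cdot,0)\|_{L^1(0,L)}\le C|\lambda|^{-1/2}.\tag{18}$$
The function $\cosh(e_1\sqrt\lambda)g_\lambda(\cdot,0)$ is obtained from $g_\lambda(\cdot,e_1)$, whose $L^1$ norm is $O(|\lambda|^{-1/2})$, by the Fourier multiplier
$$\mathsf B(\xi)=\frac{\cosh(e_1\sqrt\lambda)}{\cosh(e_1\sqrt{\lambda+\xi^2})}.$$
For $s\ge0$ we have $\partial_s\operatorname{Re}\sqrt{\lambda+s}\ge\frac14(|\lambda|+s)^{-1/2}$. Hence, with $\xi=|\lambda|^{1/4}\xi'$,
$$|\mathsf B|\le Ce^{-\min(\xi'^2,|\xi'|)/C},\qquad|\partial_{\xi'}\mathsf B|\le C|\xi'|\,|\mathsf B|.$$
So $\mathsf B$ is bounded in $H^1(d\xi')$, and its inverse Fourier transform is bounded in $L^1(\mathbb R)$. Periodization gives (18). By (14), it follows that $\|W_{e_1-\eta}\|_{L^1(\Sigma_b\times(0,T))}\le C\eta^{-1}$.

By (5) and (6), the functions $u=\varepsilon\theta[q]^3$ are uniformly bounded and equicontinuous on $\Sigma_b\times[0,T]$. We can therefore write $u=u_\eta+(u-u_\eta)$, where $u_\eta$ has Lipschitz norm at most $C\eta^{-1/16}$ and $\|u-u_\eta\|_\infty\le\varpi_0(\eta)$. Here $\varpi_0(\eta)\to0$ depends only on $\theta_0$ and $B$.

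The term $(u-u_\eta)p$ contributes at most $C_p\eta^{-1}\varpi_0(\eta)$. For $u_\eta p$ we use Lemma 1 (iii), (14), and the bounds $\int_0^\tau w_\eta=O(1)$ and $\int_0^\tau|w_\eta|s^{1/4}ds=O(\eta^{-1/2})$, none of which relies on flatness. They give a contribution of at most $C_{p,\tau}\eta^{-1/16}\eta^{-7/8}$. We take $\varpi=\varpi_0+\eta^{1/16}$. $\square$

## 4.3 Finitely many impulses and lower bounds

**Theorem 5.** *Assume (2). There is an open subset $\mathcal O$ of $\mathcal D$ with the following properties.*

*(i) For every $(\theta_0,f_1,f_2)\in\mathcal D$ and $\delta>0$, there are $\varphi_1,\varphi_2\in C_c^\infty(0,T)$, with $0\le\varphi_i\le\delta$, such that $(\theta_0,f_1+\varphi_1,f_2+\varphi_2)\in\mathcal O$.*

*(ii) For every datum in $\mathcal O$, there are a finite nonempty set $Z\subset[0,T]$, an integer $m\ge1$ and $C>0$ such that*
$$E(q)\ge E_*+C^{-1}\int_{[0,T]}\operatorname{dist}(t,Z)^m\,dq^\sharp(t)\qquad\forall q\in\overline{\mathcal C}.\tag{19}$$
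*In particular, every minimizer of $E$ on $\overline{\mathcal C}$ has the form*
$$q=q_a\,dt+\sum_{t\in Z}A_t\delta_t,\qquad A_t\ge0,\qquad0\le q_a\le\theta_{\rm out}[q]\ \text{ a.e.}$$

*Proof.* Let $\mathcal O$ be the set of regular data in $\mathcal D$. It is open by Lemma 3.

For a datum in $\mathcal O$, fix an optimal triple. The smooth function $e_2-\psi\ge0$ has only zeros of finite order, hence finitely many. Let $Z$ consist of these zeros and of $0$. Taylor's formula gives $e_2-\psi\ge C^{-1}\operatorname{dist}(\cdot,Z)^m$ for some $m\ge1$, and (19) follows from (8). For a minimizer, (19) forces $q^\sharp$ to be carried by $Z$. This proves (ii).

For (i), choose Lipschitz functions $\bar f_i$ with $f_i\le\bar f_i\le f_i+\delta$. Put $B=\max_i\|f_i\|_\infty+(2+\underline\theta)\delta$, and define $\rho$ with frequencies satisfying (17) for $\theta_0$ and $B$. With $\{\cdot\}$ the fractional part, set
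$$\tilde f_2=\bar f_2+\delta\rho,\qquad\tilde f_1=\bar f_1+\delta\underline\theta\rho+\delta(1-\{nt\}).$$
These functions are bounded by $B$ for every $n$. The series $\rho$ cancels in
$$h=\bar f_1-\bar f_2\underline\theta-\sigma\varepsilon\underline\theta^4+\delta(1-\{nt\}).$$
For $n$ large, $h'\le-\Lambda$ between consecutive multiples of $1/n$. By Lemma 4 and Proposition 3, the measure $\mu$ of every optimal triple is carried by these multiples and by $T$. By Proposition 4, $(\theta_0,\tilde f_1,\tilde f_2)$ is regular.

Finally, $\tilde f_i-f_i$ takes its values in $[0,(2+\underline\theta)\delta]$. It is a weak* limit of functions of $C_c^\infty(0,T)$ with values in the same interval. Lemma 3 gives (i), since $\delta$ is arbitrary. $\square$

**Remark 1.** The perturbations in (i) preserve the values $f_i(0)$ and the regularity required in [1, (11)]. The density statement thus also holds when $\theta_0$ is tied to the initial weather by the stationary problem [1, (8)].

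We say that *heating is needed* if no $q\in\overline{\mathcal C}$ satisfies $q^\sharp=0$. In other words, the surface cannot be kept above the threshold by injecting fluid which is never warmer than the warmest fluid leaving the road.

**Lemma 6.** *Let $M_0\ge\max\theta_0$ satisfy $F(\cdot,M_0)\le0$. Suppose that $F(t,\underline\theta)\le-P$ on a time interval of length $\tau$ and that, in the original units,*
$$\frac{Pe_1}{k_1}\Big(1-e^{-\pi^2k_1\tau/(4c_1e_1^2)}\Big)>M_0-\underline\theta .$$
*Then heating is needed.*

*Proof.* Let $q\in\overline{\mathcal C}$ satisfy $q^\sharp=0$. Since $\theta[\min(q,M_0)]\le M_0$, (4) gives $(q(t)-M_0)^+\le C\int_0^t(q-M_0)^+$. Hence $q\le M_0$ and $\theta[q]\le M_0$.

During the given interval, the flux on $\Sigma_b$ is at most $-P$. So $\theta[q]\le M_0-Pu$ in the top layer, where $u(y,t)$ starts from $0$ at the beginning of the interval, has unit flux at $y=0$ and vanishes at $y=e_1$. The Fourier series of $u$ shows that, at the end of the interval,
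$$u|_{y=0}\ge\frac{e_1}{k_1}\Big(1-e^{-\pi^2k_1\tau/(4c_1e_1^2)}\Big).$$
The constraint is then violated. $\square$

The data covered by Lemma 6 contain a nonempty open set. For the road of [1], with $\underline\theta$ and $M_0$ corresponding to $3^\circ$C and $15^\circ$C, a net loss of $480$ W/m$^2$ during two hours suffices.

**Theorem 6.** *Assume (2), and consider a datum in $\mathcal O$ for which heating is needed. Let $m$ be as in (19).*

*(i) Every minimizer of $E$ on $\overline{\mathcal C}$ has at least one Dirac mass. In particular, $E_*$ is attained neither in $\mathcal C$ nor by any admissible control in $L^1(0,T)$.*

*(ii) For $M$ large,*
$$C^{-1}M^{-m}\le\inf\{E(q):q\in\mathcal C,\ q\le M\}-E_*\le CM^{-1}.$$

*(iii) There is $\beta'>0$ such that $\|q_\alpha\|_{L^\infty(0,T)}\ge C^{-1}\alpha^{-\beta'}$ for small $\alpha$.*

*Proof.* Assertion (i) follows from Theorem 5 (ii), since $q^\sharp\ne0$.

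We claim that $A_0:=\inf_{\overline{\mathcal C}}q^\sharp([0,T])$ is positive. Otherwise, by (6), a sequence with $q_n^\sharp([0,T])\to0$ has a weak* limit point $q\in\overline{\mathcal C}$. Passing to the limit in $q_n\le q_n^\sharp+\theta_{\rm out}[q_n]\,dt$ gives $q^\sharp=0$, which is excluded.

If $q\in\mathcal C$ and $q\le M$, then $q^\sharp$ has density at most $M$. It therefore puts a mass at least $A_0/2$ at distance at least $A_0/(4M\,\#Z)$ from $Z$. By (19), $E(q)-E_*\ge C^{-1}M^{-m}$. This is the lower bound in (ii). With Proposition 2, it gives (iii) for $\beta'=\beta/m$.

For the upper bound, let $q_a\,dt+q_s$ be a minimizer. By Theorem 5, $q_a$ is bounded. As in Proposition 2, for $A$ large and $\delta$ small, the control
$$(1-A\delta)(q_a+q_s^\delta)+A\delta N$$
keeps the surface above $\underline\theta+\delta$. It is bounded by $C/\delta$, and its energy is at most $E_*+C\delta$. By (4), it can be approximated in $L^1$, and in energy, by elements of $\mathcal C$ with the same bound. We take $\delta=C/M$. $\square$

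# 5 Conclusion

Under (2), the existence theorem of [1] extends to every weather once the initial surface temperature is above the threshold. It does not extend to $\alpha=0$. For generic data requiring heating, the minimal energy is reached only with a finite and nonzero number of impulses. A real device has a maximal temperature $M$, and it then pays an excess energy which decays only polynomially in $M$.

We have not identified the generic value of the exponent $m$. Density is proved in the uniform norm only, and the argument does not decide whether a given measured weather record belongs to $\mathcal O$. Time-dependent flow rates, for which the transfer function of Section 2 is unavailable, are not covered.
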